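# Adaptive Submodular Meta-Learning with an Unknown Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive submodular meta-learning, $l$ items are chosen during training and shared by all tasks, and each task then adds items adaptively until it holds $k$. We ask whether training has to know $k$. The best initial sets for two consecutive budgets can be disjoint, and the best previous ratio valid for all budgets at once is $1/2$. For monotone tasks with arbitrarily correlated states, we give a polynomial-time randomized policy that never sees $k$. For every $k$, it earns at least $(1-\frac1{2k})(1-\frac1e)-\varepsilon$ times the optimum designed for that $k$. The constant $1-1/e$ cannot be improved even with unlimited computation. In contrast, if $k$ is known and $l$ is left open, it is NP-hard to reach the ratio $0.624<1-1/e$ with nested initial sets.

## 1. Introduction

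Meta-learning invests effort in past tasks so that a new task needs little further work (Finn et al. 2017). In the discrete version of Adibi et al. (2020), training produces an initial set of $l$ items, and each task adds $k-l$ items of its own. Tang and Yuan (2020) let every item have a random state that is revealed on selection, so that the second stage becomes an adaptive policy. Their two-phase greedy policy is a $1/2$-approximation for monotone tasks.

Both papers treat $k$ as part of the input. Yet training is done once, and budgets are often set later. In viral marketing, a firm may sign $l$ influencers for a season before it knows how many more each campaign can afford. This matters because the right initial set depends on $k$. If few items will be added, it should cover what is most valuable. If many will be added, it should cover what the tasks cannot cheaply cover themselves.

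The policy of Tang and Yuan happens not to use $k$, so it earns half the optimum at every budget. The better ratios of Adibi et al. use $k$ during training. We therefore ask: *how much is lost by training without knowing the budget?* We make three contributions.

- We give an efficient policy that can be stopped after any number $k\ge l$ of selections. Its expected utility is then at least $(1-\frac1{2k})(1-\frac1e)-\varepsilon$ times that of the best policy for budget $k$, whose initial set may depend on $k$. Since $1-1/e$ is the limit of efficient computation even for known $k$ (Feige 1998), knowing the budget is asymptotically worth nothing in the worst case.

- We show that no distribution over initial sets guarantees more than $1-1/e+o(1)$ as $l\to\infty$, whatever the computing power. Ignorance of $k$ and limited computation thus each cost a factor $1-1/e$, and together they cost no more.

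- We show that the choice of $l$ cannot be postponed in the same way. For known $k$, serving both $l=k/2$ and $l=k$ with nested initial sets at ratio $0.624$ is NP-hard.

Our method also answers the randomized case of a question of Balkanski et al. (2026) on consistent submodular maximization (Corollary 2).

## 2. Related Work

For $l=0$, the adaptive greedy policy is a $(1-1/e)$-approximation at every budget (Golovin and Krause 2011). For deterministic states and known $k$, Adibi et al. (2020) obtain $0.53$ deterministically. They also obtain $1-1/e-o(1)$, as both $l$ and $k-l$ grow, by interleaving shared and task-specific greedy steps in proportion $l:(k-l)$. We borrow the idea of interleaving. What is new is a family of non-uniform interleavings whose losses cancel across budgets. The exponential weights in our proof come from the usual analysis of continuous greedy (Calinescu et al. 2011). Unknown capacities have been studied for knapsack constraints (Kawase et al. 2018, Klimm and Knaack 2022), without a shared stage.

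The closest problem is addition-robust maximization, where a set must stay good after further elements are added. For unknown additions, the optimal ratio is $2/3$ with unlimited computation (Dütting et al. 2025) and $2-\sqrt2$ with polynomially many queries (Fu et al. 2026). For additions that form a prefix of a known sequence, Balkanski et al. (2026) obtain the tight ratio $0.7942$ with unlimited computation, and they leave the efficient ratio between $2-\sqrt2$ and $1-1/e$. In those models the algorithm and the benchmark receive the same additions for free. In ours, the additions must be found adaptively, and those of the benchmark need not be nested.

Like these papers, we pass from a distribution over scenarios to the worst case by a minimax argument. We implement it with multiplicative weights (Freund and Schapire 1999). Our first impossibility result combines additive secret sharing with a hidden-set function in the style of Nemhauser and Wolsey (1978).

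## 3. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $c=1-1/e$.

### 3.1. Items, States and Tasks

There is a set $E$ of $n$ items and a finite set $O$ of states. A realization $\Phi:E\to O$ is drawn from a known prior $p$, which may be arbitrarily correlated. A partial realization $\psi$ records the states of a set $\mathrm{dom}(\psi)$ of items, and we consider only those of positive probability. We write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$.

Task $i\in[m]$ has utility $f^i(X,\Phi)\ge0$ for $X\subseteq E$. Like Tang and Yuan, we optimize the average over these tasks. We let $I$ be a uniformly random task, independent of $\Phi$, and put $f_0=\mathbb E f^I(\emptyset,\Phi)$.

### 3.2. Policies

A policy selects one item per round and observes its state. Its choice may depend on the task, its earlier observations and private randomness. Selecting an item again is allowed and wastes the round. If $\pi$ selects the set $X$, its value is $f_{avg}(\pi)=\mathbb E f^I(X,\Phi)$. The truncation $\pi_k$ stops after $k$ rounds. The concatenation $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from scratch.

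### 3.3. Adaptive Submodularity and Monotonicity

Let $\Delta_i(x\mid\psi)$ be the expected increase in $f^i$ from adding $x$ to $\mathrm{dom}(\psi)$, given that $\Phi$ agrees with $\psi$. It is zero for $x\in\mathrm{dom}(\psi)$. Every task is adaptive monotone and adaptive submodular:
$$\Delta_i(x\mid\psi)\ \ge\ \Delta_i(x\mid\psi')\ \ge\ 0\qquad\text{for all }x\in E\text{ and }\psi\subseteq\psi'.\tag{1}$$

Given the task, the private randomness and the observation $\Psi$ so far, $\Phi$ has law $p(\cdot\mid\Psi)$. Hence a round that selects $x$ adds $\mathbb E\,\Delta_I(x\mid\Psi)$ to the value of a policy. Algorithms may evaluate $\Delta_i$ and sample from $p$.

### 3.4. Problem Statement

Let $\Omega(S,k)$ be the set of $k$-round policies that begin by selecting $S$ for every task, and let
$$\mathrm{OPT}(l,k)=\max_{|S|=l}\ \max_{\pi\in\Omega(S,k)}f_{avg}(\pi).$$
Given $1\le l<n$, we seek a random initial set of size $l$ and one policy $\pi$ starting with it, such that $f_{avg}(\pi_k)/\mathrm{OPT}(l,k)$ is large for every $k\in\{l,\dots,n\}$. We write $r=k-l$ and $R=n-l$.

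**Remark 1.** Training for one budget does not suffice. Consider the following coverage tasks, with $m$ large.

- Items $u_1,\dots,u_l$ cover $l$ distinct points of weight $1$.
- Items $v_1,\dots,v_l$ cover $l$ other points of weight $w<1$.
- For each task $i$, one item covers all points of weight $1$ in task $i$ and nothing in other tasks.

The set $\{u_j\}$ is optimal for $k=l$, and it is the set chosen by Tang and Yuan. At $k=l+1$ it earns at most $l+w$, while $\{v_j\}$ earns the optimum $l(1+w)$. This ratio tends to $1/2$ as $w\to1$ and $l\to\infty$. Conversely, $\{v_j\}$ has ratio only $w$ at $k=l$.

## 4. Two-phase Scheduled Greedy Policy for a Random Budget

We begin with the case where $r$ is drawn from a known distribution. The benchmark still sees $r$ before choosing its initial set.

A *schedule* is a sequence $-1=t_1\le\dots\le t_l\le t_{l+1}=R$, with windows $W_j=[t_j,t_{j+1})$. Given a schedule and items $s_1,\dots,s_l$, the *rehearsal* is the following policy. It draws independent times $U_h$, uniform on $(h-1,h)$, for $h\in[R]$, and runs a clock from $-1$ to $R$. At time $t_j$ it selects $s_j$, with equal times handled in order of $j$. At time $U_h$ it selects an item $y_h$ maximizing $\Delta_i(x\mid\psi)$, where $\psi$ is its current observation and ties follow a fixed rule.

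Let $\Psi_j$ be the rehearsal's observation just before it selects $s_j$. It does not depend on $s_j,\dots,s_l$. Our policy $\pi^s$ has two phases.

- **Initialization Phase.** For $j=1,\dots,l$, estimate $\mathbb E\,\Delta_I(x\mid\Psi_j)$ for every $x\notin\{s_1,\dots,s_{j-1}\}$. Let $s_j$ be an item with the largest estimate, and call that estimate $\hat a_j$. Put $S=\{s_1,\dots,s_l\}$.

- **Execution Phase.** When task $i$ arrives, select all of $S$ and draw the times $U_h$. For $h=1,\dots,R$, select the item $y_h$ maximizing $\Delta_i(x\mid\psi)$, where $\psi$ contains only the states of $\{s_j:t_j\le U_h\}\cup\{y_1,\dots,y_{h-1}\}$.

Thus $\pi^s$ selects $S$ at once, but shows it to the greedy rule gradually. It picks the same items $y_h$ as the rehearsal, and each test round costs $n$ marginal evaluations.

Let $\Delta^*=\max_x\mathbb E\,\Delta_I(x\mid\emptyset)$, which is at most $\mathrm{OPT}(l,k)$ for every $k\ge l$. The initialization is *$\delta$-accurate* if every estimate is within $\delta$ of its target. To form an estimate, we sample $\Phi$ and the $U_h$, simulate the rehearsal on all $m$ tasks, and average the marginals. By (1), each sample lies in $[0,\Delta^*]$. By Hoeffding's inequality, $O(\eta^{-2}\log(n/\zeta))$ fresh samples per step give $\eta\Delta^*$-accuracy with probability $1-\zeta$.

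To choose the schedule we need some weights. Let $L_0=1/(e^{1/l}-1)$. The bounds $\frac1{L_0+1/2}\le\ln(1+\frac1{L_0})\le\frac1{L_0}$ give $l-\frac12\le L_0\le l$. Fix $L\in[L_0,l]$ and set
$$q_j=\frac1{L+1}\Big(\frac L{L+1}\Big)^{l-j},\qquad \rho=\sum_{j=1}^l q_j=1-\Big(1+\frac1L\Big)^{-l}\le c,\qquad \gamma_k=\rho\Big(1-\frac{l-L}k\Big).$$
Put $D_j=\hat a_1+\dots+\hat a_j+L\hat a_j$. Since $Lq_j+\sum_{j'\ge j}q_{j'}=1$ for every $j$,
$$\sum_j q_jD_j=\sum_j\hat a_j.\tag{2}$$

Each budget gets a measure of mass $\rho$ on the clock. The measure $\mu_0$ is uniform on $[-1,0]$. For $r\ge1$, the measure $\mu_r$ has density $\frac{\rho}{cr}e^{t/r-1}$ on $[0,r]$. The *surplus* of budget $r$ is
$$z_r=\sum_j\big(q_j-\mu_r(W_j)\big)D_j.\tag{3}$$

The analysis rests on three lemmas. The first bounds the optimum using the observation of any policy.

**Lemma 1.** *Let $\pi$ be a policy with final observation $\Psi$. Put $\alpha=\max_x\mathbb E\,\Delta_I(x\mid\Psi)$ and $\beta=\mathbb E\max_x\Delta_I(x\mid\Psi)$. Then*
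$$\frac{L+r}{l+r}\,\mathrm{OPT}(l,l+r)\le f_{avg}(\pi)+L\alpha+r\beta.$$

*Proof.* Let $\pi^o$ be optimal for budget $l+r$, with initial set $S^o$. By (1), $f_{avg}(\pi^o)\le f_{avg}(\pi^o@\pi)$. The right side equals $f_{avg}(\pi@\pi^o)$, because both concatenations select the same set.

In $\pi@\pi^o$, every round of $\pi^o$ takes place at an observation extending $\Psi$. So each of the $l$ fixed items of $S^o$ gains at most $\alpha$ in expectation, and each of the other $r$ rounds gains at most $\beta$. Hence
$$\mathrm{OPT}(l,l+r)\le f_{avg}(\pi)+l\alpha+r\beta.$$
Multiply by $\frac{L+r}{l+r}\le1$. The claim follows because $\alpha\le\beta$ gives
$$(l+r)(L\alpha+r\beta)-(L+r)(l\alpha+r\beta)=r(l-L)(\beta-\alpha)\ge0.\qquad\Box$$

Next we account for the gains of the rehearsal. Let $a_j=\mathbb E\,\Delta_I(s_j\mid\Psi_j)$. For $h\in[R]$ and $t\in(h-1,h)$, let $\Psi^-(t)$ consist of the states of $\{s_j:t_j\le t\}\cup\{y_1,\dots,y_{h-1}\}$, and put
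$$b(t)=\mathbb E\max_x\Delta_I(x\mid\Psi^-(t)).$$
Set $b(t)=0$ for $t<0$ and $B(t)=\int_{-1}^tb(u)\,du$.

**Lemma 2.** *The rehearsal stopped after time $t$ has value $f_0+\sum_{j:t_j\le t}a_j+B(t)$. Moreover, for $0\le r\le R$,*
$$f_{avg}(\pi^s_{l+r})\ge f_0+\sum_{j=1}^la_j+B(r).$$

*Proof.* The selection of $s_j$ gains $a_j$. The items $y_1,\dots,y_{h-1}$ are determined by $(I,\Phi,U_1,\dots,U_{h-1})$, which is independent of $U_h$. So, given $U_h=u$, the selection of $y_h$ gains $b(u)$ in expectation. Integrating over $u\le t$ and summing over $h$ proves the first claim.

For the second claim, stop the rehearsal after time $r$ and then select the remaining items of $S$ in order. This policy selects $S\cup\{y_1,\dots,y_r\}$, exactly as $\pi^s_{l+r}$ does. When it reaches an item $s_j$ with $t_j>r$, it has observed $\{s_1,\dots,s_{j-1},y_1,\dots,y_r\}$. This observation is contained in $\Psi_j$, so by (1) the item gains at least $a_j$. $\Box$

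**Lemma 3.** *For every schedule, every $\delta$-accurate initialization and every $k=l+r\le n$,*
$$f_{avg}(\pi^s_k)\ge\gamma_k\,\mathrm{OPT}(l,k)+z_r-3l\delta.$$

*Proof.* Take a non-integer $t\in W_j$ in the support of $\mu_r$, and apply Lemma 1 to the rehearsal stopped after time $t$. Its observation extends $\Psi_j$, so $\alpha\le\hat a_j+\delta$. If $r\ge1$, it also extends $\Psi^-(t)$, so $\beta\le b(t)$. By Lemma 2 and $|a_{j'}-\hat a_{j'}|\le\delta$,
$$\frac{L+r}{l+r}\,\mathrm{OPT}(l,k)\le f_0+D_j+2l\delta+B(t)+rb(t).\tag{4}$$

We integrate (4) against $\mu_r$. For $r=0$, the last two terms vanish. For $r\ge1$,
$$\int(B+rb)\,d\mu_r=\frac\rho c\int_0^r\big(e^{t/r-1}B(t)\big)'\,dt=\frac\rho c\,B(r)\le B(r).$$
Since $\mu_r$ has mass $\rho\le1$, we obtain
$$\gamma_k\,\mathrm{OPT}(l,k)\le f_0+\sum_j\mu_r(W_j)D_j+B(r)+2l\delta.$$
On the other hand, Lemma 2 and (2) give
$$f_{avg}(\pi^s_k)\ge f_0+\sum_jq_jD_j+B(r)-l\delta.$$
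Subtracting the two bounds proves the lemma. $\Box$

The numbers $D_j$ depend on the instance and the schedule in a way we do not control. Even so, the schedule can be chosen in advance so that the average surplus is zero.

**Theorem 1.** *For every distribution $\lambda$ on $\{0,\dots,R\}$ there is a schedule, independent of the tasks and of $p$, such that every $\delta$-accurate initialization satisfies*
$$\sum_r\lambda_r\,f_{avg}(\pi^s_{l+r})\ge\sum_r\lambda_r\,\gamma_{l+r}\,\mathrm{OPT}(l,l+r)-3l\delta.$$

*Proof.* The measure $\sum_r\lambda_r\mu_r$ has no atoms and has mass $\rho=\sum_jq_j$. We can therefore cut $[-1,R)$ into consecutive windows with
$$\sum_r\lambda_r\mu_r(W_j)=q_j\qquad\text{for all }j\in[l].\tag{5}$$
By (3), $\sum_r\lambda_rz_r=0$, whatever the $D_j$ are. Now average Lemma 3 over $r$. $\Box$

## 5. Two-phase Randomized Scheduled Greedy Policy for an Arbitrary Budget

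We now remove the distribution. Although $\mathrm{OPT}(l,k)$ is hard to compute, the surpluses are known after initialization, so we can reweight the budgets according to them.

Fix $\varepsilon\in(0,1)$. We may assume $\Delta^*>0$, since otherwise all policies are optimal. Put
$$\eta=\frac{\varepsilon}{10l},\qquad T=\lceil\eta^{-2}\ln n\rceil,\qquad C=2l\Delta^*.$$
The policy $\pi^u$ is defined as follows.

- **Initialization Phase.** Start with weights $w_0=\dots=w_R=1$. For $\tau=1,\dots,T$:
  1. Set $\lambda_r=w_r/\sum_{r'}w_{r'}$. By bisection, find a schedule satisfying (5) with total absolute error at most $\eta$.
  2. Run the initialization of $\pi^s$ on this schedule, with accuracy $\eta\Delta^*$ and failure probability $\varepsilon/(10T)$. Let $z^\tau_r$ be the resulting surpluses.
  3. Multiply each $w_r$ by $\exp(-\eta z_r^\tau/C)$.

  Finally, keep the schedule and initial set of one uniformly random iteration.

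- **Execution Phase.** Run the execution phase of $\pi^s$ with the retained schedule and initial set.

**Lemma 4.** *For every $r$, we have $\frac1T\sum_\tau z_r^\tau\ge-3\eta C$.*

*Proof.* All estimates lie in $[0,\Delta^*]$, so $D_j\in[0,C]$. By (3), $|z_r^\tau|\le C$, and step 1 ensures $\sum_r\lambda_rz_r^\tau\ge-\eta C$. We have $e^{-\eta u}\le1-\eta u+\eta^2$ for $|u|\le1$, so each iteration multiplies $\sum_rw_r$ by at most $1+2\eta^2$. This sum starts at $R+1\le n$. Hence
$$\exp\Big(-\frac\eta C\sum_\tau z^\tau_r\Big)\le ne^{2\eta^2T}\le e^{3\eta^2T}.$$
Taking logarithms gives the claim. $\Box$

This yields our main result.

**Theorem 2.** *The policy $\pi^u$ runs in time polynomial in $n$, $m$ and $1/\varepsilon$. For every $k\in\{l,\dots,n\}$,*
$$f_{avg}(\pi^u_k)\ge(\gamma_k-\varepsilon)\,\mathrm{OPT}(l,k).$$

*Proof.* The numbers of iterations, samples and bisection steps are polynomial. With probability at least $1-\varepsilon/10$, all $T$ initializations are accurate. Fix such an outcome. By Lemmas 3 and 4, the value at budget $k$, averaged over the retained iteration, is at least
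$$\gamma_k\mathrm{OPT}(l,k)-3\eta C-3l\eta\Delta^*=\gamma_k\mathrm{OPT}(l,k)-0.9\,\varepsilon\Delta^*\ge(\gamma_k-0.9\,\varepsilon)\,\mathrm{OPT}(l,k).$$
Utilities are nonnegative and $\gamma_k\le1$, so the remaining outcomes cost at most a further $0.1\,\varepsilon\,\mathrm{OPT}(l,k)$. $\Box$

**Corollary 1.** *With $L=L_0$, the ratio at every budget $k$ is at least $(1-\frac1{2k})(1-\frac1e)-\varepsilon$. With $L=l$, it is at least $1-(1+\frac1l)^{-l}-\varepsilon$, which is at least $\frac59-\varepsilon$ for $l\ge2$.*

**A prescribed test phase.** The same argument applies when the added items are given in advance. Let $f$ be a nonnegative monotone submodular set function on $V\cup\{y_1,\dots,y_R\}$. Put $Y_r=\{y_1,\dots,y_r\}$ and $\mathrm{OPT}_r=\max\{f(X\cup Y_r):X\subseteq V,\ |X|\le l\}$. A random $S\subseteq V$ with $|S|\le l$ is *$\alpha$-addition-robust* if $\mathbb Ef(S\cup Y_r)\ge\alpha\,\mathrm{OPT}_r$ for all $r$.

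Balkanski et al. (2026) use this notion to maintain a solution of bounded size while elements arrive in a known order. We need two of their results.

- A $0.79$-addition-robust distribution always exists (their Lemmas 2–4).
- For $\varepsilon<1/8$, calling an $\alpha$-addition-robust algorithm once per block of arrivals gives expected ratio $\alpha-3\varepsilon$ at every time, with $O(\varepsilon^{-2})$ changes per arrival (their Lemma 1).

They ask whether efficient algorithms can approach $1-1/e$.

**Corollary 2.** *For every fixed $\varepsilon\in(0,1/8)$, a $(1-1/e-2\varepsilon)$-addition-robust set can be sampled in polynomial time. Hence the ratio $1-1/e-5\varepsilon$ can be maintained in expectation, in polynomial time, with $O(\varepsilon^{-2})$ changes per arrival.*

*Proof.* If $l\ge|V|$, take $S=V$. If $l\le1/\varepsilon$, find the best distribution by a linear program over all sets of size at most $l$. Its ratio is at least $0.79$.

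Otherwise take $L=l$, so that $\rho\ge c-\varepsilon$. In the rehearsal, add the prescribed $y_h$ at time $h-1$, and choose each $s_j$ greedily from $V$ using exact gains. Redefine $\mu_r$ to be uniform on $(r-1,r)$ with mass $\rho$. Let $B_r$ be the total gain of $y_1,\dots,y_r$ in the rehearsal.

At a time in $(r-1,r)\cap W_j$, the current set is $\{s_1,\dots,s_j\}\cup Y_r$, and every item of $V$ has marginal at most $a_j$. Hence $\mathrm{OPT}_r\le f(\emptyset)+B_r+D_j$. Submodularity also gives $f(S\cup Y_r)\ge f(\emptyset)+B_r+\sum_ja_j$. Integrating the first bound against $\mu_r$ and using (2), we get
$$f(S\cup Y_r)\ge\rho\,\mathrm{OPT}_r+z_r.$$
This replaces Lemma 3. The proofs of Lemma 4 and Theorem 2 now apply with $n=|V|+R$ and with $\Delta^*$ the largest singleton gain in $V$. They give the ratio $\rho-\varepsilon$. $\Box$

## 6. Performance Limits

### 6.1. The Ratio $1-1/e$ Is Optimal with Unlimited Computation

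An initial set provides information as well as utility. In the next construction, each budget needs different information.

**Theorem 3.** *For every integer $J\ge2$ and every $l>2J^{2J}$, there is an instance satisfying (1) with the following property. For every distribution over initial sets $S$ of size $l$, some $k$ has*
$$\mathbb E_S\max_{\pi\in\Omega(S,k)}f_{avg}(\pi)\le\Big(1-\frac1e+\frac7J\Big)\mathrm{OPT}(l,k).$$

*Proof.* Let $N=Jl^2$ and $m=2lJ^J$. There are $J$ independent levels. Level $j$ has weight $v_j=J^j$ and a uniformly random hidden set $H_j\subseteq[N]$ of size $r_j=J^{2j}<l/2$. It contains two kinds of items.

- A set $K_j$ of $l$ *key items*. Label the possible values of $H_j$ by the elements of a cyclic group. The states of $K_j$ are uniform group elements, conditioned on summing to the label of $H_j$.
- *Work items* $(j,i,u)$ for $i\in[m]$ and $u\in[N]$. If $u\in H_j$, the item is *good* and its state is $H_j$. Otherwise it is *bad* and its state is $\bot$.

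If $g_j$ good and $d_j$ bad items of the form $(j,i,\cdot)$ are selected, task $i$ earns
$$f^i=\sum_jv_j\Big[1-\Big(1-\frac{g_j}{r_j}\Big)\Big(1-\frac1{r_j}\Big)^{d_j}\Big].$$

*Condition (1).* A new good item $(j,i,u)$ adds $\frac{v_j}{r_j}(1-\frac1{r_j})^{d_j}$ to $f^i$. A new bad one adds the same amount times $1-g_j/r_j$. Key items and work items of other tasks add nothing. If $g_j=0$, the two amounts agree. If $g_j\ge1$, then $H_j$ has been observed. In both cases, the increment is determined by the observation. For a fixed realization, the increments are nonnegative and nonincreasing in $g_j$ and $d_j$. Evaluating both marginals in (1) on one realization consistent with $\psi'$ proves (1).

*The optimum.* The initial set $K_j$ reveals $H_j$, so $\mathrm{OPT}(l,l+r_j)\ge v_j$.

*An arbitrary initial set.* Fix $S$, a level $j$ and a policy $\pi\in\Omega(S,l+r_j)$. At most $l$ tasks have one of their work items in $S$. Together they contribute at most $\frac lm\cdot2J^J=1\le v_j/J$ to $f_{avg}(\pi)$. Every other task selects at most $r_j$ of its own work items. It earns at most $v_j/(J-1)$ from lower levels, and at most $r_jJ^{-j-1}=v_j/J$ from higher levels. These three terms sum to at most $4v_j/J$. It remains to bound what such a task earns from level $j$, which is always at most $v_j$.

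Suppose $|S\cap K_j|\le l/2$. Then $\pi$ sees fewer than $l$ items of $K_j$, so their states can be generated as fresh uniform elements independent of $H_j$. Consider the run in which every work item of level $j$ returns $\bot$. It tries at most $l+r_j$ indices $u$, and these are independent of $H_j$. The true run agrees with it until a good item of level $j$ is selected. That happens with probability at most $(l+r_j)r_j/N\le1/J$. If it does not happen, level $j$ yields at most
$$v_j\big(1-(1-1/r_j)^{r_j}\big)\le v_j(c+1/r_j)\le v_j(c+1/J).$$
Hence $f_{avg}(\pi)\le v_j(c+6/J)$.

At most one level has $|S\cap K_j|>l/2$, and for that level $f_{avg}(\pi)\le v_j(1+4/J)$. So for every $S$, the ratio averaged over the budgets $l+r_1,\dots,l+r_J$ is at most $c+7/J$. Taking the expectation over $S$ finishes the proof. $\Box$

By Corollary 1 and Theorem 3, the best ratio that can be guaranteed for all budgets at once tends to exactly $1-1/e$ as $l\to\infty$. This holds with or without a bound on computation, and whether or not $k$ is revealed at test time.

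### 6.2. The Size of the Initial Set Cannot Be Left Open

Tang and Yuan leave the choice of $l$ to the user. Their greedy initial sets are nested, so one ranking of the items gives ratio $1/2$ for every $l$. No efficient method raises this to $1-1/e$, even when $k$ is known.

We use the following result of Ezra et al. (2024, Proposition 3.2), which builds on Feige (1998); see also Feige et al. (2004). Fix $\delta\in(0,1/e)$. The input is an integer $N$ and a set system $V$, and $g(X)$ denotes the fraction of points covered by $X\subseteq V$. It is NP-hard to distinguish these two cases:

- **Yes:** some $X$ of size $N$ has $g(X)=1$.
- **No:** every $X$ of size at most $2N$ has $g(X)\le1-e^{-|X|/N}+\delta$.

**Theorem 4.** *Consider algorithms that receive an even $k$ and weighted coverage tasks with deterministic states. They output sets $S\subset S'$ of sizes $k/2$ and $k$, and a completion of $S$ to $k$ items for each task. Let $F$ be the average utility of the completions, and $F'$ that of $S'$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm guarantees both*
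$$\mathbb EF\ge0.624\,\mathrm{OPT}(k/2,k)\qquad\text{and}\qquad\mathbb EF'\ge0.624\,\mathrm{OPT}(k,k).$$

*Proof.* Take $\delta=10^{-4}$, $k=2N$ and $m=k/\delta$. The items are disjoint copies $P_1,P_2,Q,V_1,\dots,V_m$ of $V$. Let $P=P_1\cup P_2$. For a set $X$ of items, define the uncovered fractions
$$u_P=1-\tfrac12\big(g(X\cap P_1)+g(X\cap P_2)\big),\qquad u_Q=1-g(X\cap Q),\qquad u_i=1-g(X\cap V_i),$$
and let
$$f^i(X)=(1-u_Pu_i)+(1-u_Pu_Q)+\tfrac54(1-u_i).$$
Each of the first two terms is the fraction of pairs of points with at least one coordinate covered. So $f^i$ is a weighted coverage function of polynomial size. We score an output by
$$Z=\tfrac12\big(\tfrac4{13}F+\tfrac12F'\big)\le2.$$

In the Yes case, covers in $P_1$ and $P_2$ give $\mathrm{OPT}(k,k)\ge2$. A cover in $Q$, completed by a cover in $V_i$, gives $\mathrm{OPT}(k/2,k)=13/4$. An algorithm with the stated guarantees therefore has $\mathbb EZ\ge0.624$.

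In the No case, every $X$ of size at most $k$ satisfies
$$u_P\ge e^{-|X\cap P|/(2N)}-\delta,\qquad u_Q\ge e^{-|X\cap Q|/N}-\delta,\qquad u_i\ge e^{-|X\cap V_i|/N}-\delta,$$
where the first bound uses convexity. A product of two of these fractions is at least the product of the exponentials minus $2\delta$. At most a $\delta$ fraction of the tasks have $V_i\cap S'\ne\emptyset$, and they contribute at most $13\delta/4$ to each of $F$ and $F'$. Fix any other task $i$, and let $\theta=|S\cap Q|/N$.

*The set $S'$.* Let $\theta'=|S'\cap Q|/N\ge\theta$. Then $|S'\cap P|\le(2-\theta')N$ and $u_i=1$, so
$$f^i(S')\le2-\tfrac2e\cosh(\theta'/2)+3\delta.$$
Using $\cosh x\ge1+x^2/2$ and averaging over all tasks,
$$\tfrac12F'\le c-\frac{\theta^2}{8e}+4\delta.\tag{6}$$

*The completions of $S$.* Let $d=(1-\theta)/2\in[0,\frac12]$. Suppose task $i$ adds $\xi_1N$, $\xi_2N$ and $\xi_3N$ items from $P$, $Q$ and $V_i$, where $\xi\ge0$ and $\xi_1+\xi_2+\xi_3\le1$. Its utility is at most $\frac{13}4-h(\xi)+\frac{21}4\delta$, where
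$$h(\xi)=e^{-d-\xi_1/2-\xi_3}+e^{d-1-\xi_1/2-\xi_2}+\tfrac54e^{-\xi_3}.$$
The function $h$ is convex, and its gradient at $(0,0,1)$ is $-\frac1e(\cosh d,\ e^d,\ e^{-d}+\frac54)$. The last coordinate is the most negative, because $2\sinh\frac12<\frac54$. So $(0,0,1)$ is a minimizer, and $h(\xi)\ge\frac1e(2\cosh d+\frac54)\ge\frac1e(\frac{13}4+d^2)$. Averaging over all tasks,
$$\tfrac4{13}F\le c-\frac{(1-\theta)^2}{13e}+4\delta.\tag{7}$$

By the Cauchy–Schwarz inequality, $\theta^2/8+(1-\theta)^2/13\ge1/21$. So (6) and (7) show that every output in the No case has
$$Z\le c-\frac1{42e}+4\delta<0.6238.$$
In the Yes case, $Z>0.6238$ with probability at least $10^{-4}$. Since $Z$ is computable in polynomial time, a constant number of runs decides the NP-hard problem with one-sided error. $\Box$

## 7. Conclusion

For monotone tasks, training need not know the total budget. One efficient policy is within $1-1/e-O(1/k)-\varepsilon$ of the optimum at every budget $k$, and the constant $1-1/e$ is optimal even with unlimited computation. The size of the initial set behaves differently: the best efficient ratio for nested initial sets lies between $1/2$ and $0.624$.

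We have not determined that ratio, or whether the factor $1-1/(2k)$ can be removed. Theorem 2 holds in expectation for each fixed $k$, and we do not know whether a single deterministic initial set can match it. The non-monotone case also remains open.
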